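# On the Convergence of REINFORCE in Teams of Independent Units

Claude

*Autonomous unpublished manuscript*

**Abstract.** REINFORCE is often applied to policies that sample several binary decisions independently. Williams (1992) conjectured that it usually converges to a local maximum of the expected reward, but freezes at some other deterministic policy with positive probability. We settle this question for teams of Bernoulli-logistic units, for every constant learning rate and all but finitely many constant baselines. The probability of freezing is zero: almost surely, every limit point is a local maximum. We also identify which local maxima are selected, allowing arbitrary ties in the reward. This gives a necessary and sufficient condition for global convergence, which holds for every satisfiable Boolean constraint. When rewards tie, the policy itself need not converge. It revisits every action in one connected set of local optima, while at most one unit at a time is undecided.

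## 1 Introduction

*Policy gradient methods* learn a distribution over actions from sampled rewards. In one of the original settings for REINFORCE, a *team* of independent units each chooses one bit, and all units receive the same reward (Williams and Peng, 1991; Williams, 1992). The same model describes independent learners in a cooperative game, and factorised predictors trained against a verifier. Independence makes such policies cheap, but it makes their objective non-concave, even as a function of the probabilities.

**Example 1.1.** Four servers each choose one of two data centres. The reward is 1 if both centres are used and 0 otherwise, so 14 of the 16 joint actions succeed. The uniform policy has expected reward $7/8$ and zero gradient. Does REINFORCE reach reward 1? If so, which solution does it choose?

Williams (1992) pointed out that unbiasedness of the update does not answer such questions. Drawing on simulations and the theory of learning automata, he conjectured informally that REINFORCE is likely to reach a local maximum, with a baseline-dependent chance of ending at another deterministic policy. Recent work proves almost sure convergence at any constant learning rate for tabular policies (Mei et al., 2024; Robertson et al., 2025), and for log-linear policies whose features, among other conditions, preserve the order of the rewards (Lin et al., 2025). These results do not cover Example 1.1. Since $0000+1111=0011+1100$, no linear function of the bits ranks all successes above both failures.

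We determine the long-run behaviour of a team for an arbitrary mean reward function. The answer depends only on which single-bit changes increase, preserve or decrease that function. We need no small or decreasing step size, no regularisation, and no assumption that stationary points are isolated. In Example 1.1, the expected reward converges to 1 almost surely, and each of the 14 solutions is a limit point of the policy.

## 2 Background and Notation

**Teams of Bernoulli-logistic units.** There are $n\ge2$ units with logits $\theta\in\mathbb R^n$. Unit $i$ plays 1 with probability $\mu_i=\sigma(\theta_i)$, where $\sigma(z)=1/(1+e^{-z})$. We write $p_\mu$ for the resulting product distribution on *actions* $x\in\{0,1\}^n$. Flipping bit $i$ of $x$ gives the *neighbour* $x\oplus e_i$.

Each action $x$ has a fixed reward distribution on $[-1,1]$ with mean $u(x)$. The objective is $J(\mu)=\sum_xp_\mu(x)u(x)$. In round $t$, REINFORCE samples $x_t\sim p_{\mu_t}$, receives a fresh reward $R_t$ for this action, and updates
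$$\theta_{t+1}=\theta_t+\eta R_t(x_t-\mu_t).$$
The learning rate $\eta>0$ is an arbitrary constant. Any bounded reward with a constant baseline takes this form after subtracting the baseline and rescaling.

**Silent actions.** An action is *silent* if its reward is almost surely zero. Such an action produces no update, so some restriction is needed. We assume the following throughout.

**Assumption 2.1.** Either no action is silent, or all rewards are nonnegative and some action is not silent.

The first alternative holds for all but at most $2^n$ values of the baseline. The second covers the usual $0/1$ reward of a verifier.

## 3 The long-run behaviour of a team

### 3.1 REINFORCE does not freeze at a bad policy

The expected update vanishes near every deterministic policy, good or bad. Away from these policies, a large learning rate can undo any progress. Nevertheless, neither effect prevents convergence.

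**Theorem 3.1 (Convergence, informal).** *Almost surely, the team settles on a connected set of equally good actions whose other neighbours are all worse.*

### 3.2 Ties are explored forever, one unit at a time

A unit whose choice does not affect the mean reward has a logit with no drift. This logit slows down as it moves away from zero, but it keeps returning. If two units were undecided together, they could jointly play a bad action although each deviation alone is harmless. Ruling this out is the main difficulty of the analysis.

**Theorem 3.2 (Recurrence, informal).** *The team revisits every action of its final set infinitely often. In the limit, at most one unit at a time is undecided.*

In Example 1.1, an optimal policy may fix two servers in different centres and randomise the other two. Almost surely, no such policy is a limit point.

## 4 Characterising the limit points

Section 4.1 defines the sets on which a team can settle. Section 4.2 states the main theorem, and Section 4.3 derives the condition for global convergence. The appendices contain the full proof of the main theorem.

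### 4.1 Plateaus and peaks

**Definition 4.1 (Peaks).** Join two neighbouring actions by an edge if they have the same mean reward. A *plateau* $S$ is a connected component of this graph, and $u(S)$ is its common mean reward. A plateau is a *peak* if none of its actions has a neighbour with a larger mean reward. The *skeleton* of $S$ is the union of its vertices and edges, viewed as points and segments in $[0,1]^n$.

**Proposition 4.2 (Peaks are local maxima).** *Every point $\mu^*$ in the skeleton of a peak $S$ is a local maximum of $J$ on $[0,1]^n$, with value $u(S)$.*

*Proof.* The support of $p_{\mu^*}$ lies in $S$, so $J(\mu^*)=u(S)$. Consider an action $y$ with $u(y)>u(S)$, and take a shortest path from this support to $y$. Each step sets a bit to a value that has probability zero under $\mu^*$. The first action $y'$ on the path outside $S$ has $u(y')<u(S)$, so $y'\ne y$. Hence $p_\mu(y)\le o(1)\,p_\mu(y')$ as $\mu\to\mu^*$. Near $\mu^*$, the negative terms of $\sum_yp_\mu(y)(u(y)-u(S))$ therefore dominate the positive ones. ∎

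**Example 4.3.** Not every local maximum comes from a peak. Let $u(000)=u(100)=1/2$, let $u(110)=1$, and let $u=1/4$ elsewhere. Then $J\le1/2$ whenever $\mu_1\le1/3$, so $000$ is a local maximum. However, the only peak is $\{110\}$.

### 4.2 Which policies does REINFORCE approach?

The *mode* of $\theta$ is the action $s$ with $s_i=1$ exactly when $\theta_i\ge0$.

**Theorem 4.4 (Limit points of REINFORCE).** *For every $\eta>0$ and every $\theta_0$, almost surely there is a peak $S$ such that:*

1. *the distance from $\mu_t$ to the skeleton of $S$ tends to zero, and so $J(\mu_t)\to u(S)$;*
2. *every action in $S$ is a limit point of $\mu_t$, and the mode crosses every edge of $S$ infinitely often;*
3. *$\sum_{t<T}|J(\mu_t)-u(S)|=O\big(\log T\,(\log\log T)^2\big)$, with a random constant.*

*Conversely, the probability of selecting a given peak tends to 1 as $\mu_0$ approaches any of its actions. If rewards are nonnegative, this probability is positive for every $\theta_0$.*

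*Proof sketch.* A Lyapunov function shows that, from a nearly deterministic policy, two units are unlikely to become undecided together. This holds until a unit that can improve the reward is among the least decided. At that point, the team moves to a better plateau with probability bounded away from zero. A product of logits shows that a team that stays on a plateau forever tries all its edges and exits, so the plateau must be a peak. These bounds are uniform in the starting point, and a zero–one law completes the proof.

### 4.3 When is the limit globally optimal?

The two directions of Theorem 4.4 give an exact criterion.

**Corollary 4.5 (Global convergence).** *Fix any $\eta>0$. Then $J(\mu_t)\to\max_xu(x)$ almost surely from every initialisation if and only if every peak is optimal.*

In Example 4.3, REINFORCE therefore converges to $110$ however close to $000$ it starts. If no two neighbours tie, every peak is a single action, and $\mu_t$ converges to a strict local maximum.

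**Corollary 4.6 (Boolean constraints).** *Let $\varphi:\{0,1\}^n\to\{0,1\}$ be satisfiable, and let $u=u_0+(u_1-u_0)\varphi$ with $u_1>u_0$. Almost surely, $p_{\mu_t}(\varphi=1)\to1$, and only $O(\log T\,(\log\log T)^2)$ of the first $T$ actions violate $\varphi$.*

*Proof.* The hypercube is connected, so every plateau of violating actions has a satisfying neighbour. Thus every peak has value $u_1$. The probability of a violation in round $t$ is $(u_1-J(\mu_t))/(u_1-u_0)$. Apply Theorem 4.4 and fact (F3) of Appendix A. ∎

The optimal policies in Corollary 4.6 form a union of faces of the cube, whose connected components correspond to the connected sets of solutions (van Krieken et al., 2024). Combined with this description, Theorem 4.4 says that REINFORCE selects one component and accumulates at all its vertices. It accumulates in the interior of no face of dimension two or more.

## 5 Related work

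Classical analyses of REINFORCE and learning automata approximate the process by a differential equation as the step size vanishes (Sastry et al., 1994; Phansalkar and Thathachar, 1995). This does not determine the limit at a fixed step size. For softmax policies in potential games, Zhang et al. (2022) prove convergence to Nash equilibria using exact gradients, small steps and isolated stationary points.

The closest results concern sampled gradients with constant steps. Mei et al. (2023) prove global convergence for tabular bandits with a small learning rate, and Mei et al. (2024) allow any learning rate. Robertson et al. (2025) allow tied rewards, under which the policy need not converge, and treat finite-horizon decision processes. These results settle the case of a single unit. Lin et al. (2025) give sufficient conditions for log-linear policies. Corollary 4.5 gives an exact condition for the log-linear policies formed by independent bits. Baudry et al. (2025) show that large learning rates can cause polynomial *expected* regret. Our bound holds almost surely, and does not control the expected duration of the initial phase.

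Peaks are the sink components of the graph of weakly improving deviations. Such components have been proposed as the outcomes of game dynamics (Papadimitriou and Piliouras, 2019), although in general games they need not be stable under replicator dynamics (Abbadi et al., 2026). Livnat et al. (2014) show that resampling leads product distributions to satisfy Boolean functions with high probability. Their process is evolutionary, and their theorem needs weak selection and a large population.

Our proof uses the Lyapunov method for random walks with small drift (Menshikov et al., 2017). Following improving moves with positive probability until absorption is a standard argument in learning in games (Young, 1993). Here the state space is unbounded and has no absorbing state, so the work lies in making the probabilities uniform.

## 6 Conclusion

We characterised the long-run behaviour of REINFORCE for teams of independent binary units. The expected reward almost surely converges to that of a peak, at every constant learning rate. In particular, a team learns to satisfy every satisfiable constraint.

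Williams's conjecture also concerns networks with inputs and hidden layers, and adaptive baselines. We do not treat these, nor units with more than two actions, nor the baselines excluded by Assumption 2.1. Our results are asymptotic, and we do not bound the time to reach a peak as a function of $n$.

## A One-step estimates

The constants $c,C>0$ depend only on $n$, $\eta$ and the reward distributions, and may change between uses. We write $\Delta X$ for the change of $X$ in one round. Its conditional expectation $\mathbb E\Delta X$ is the *drift* of $X$. We use three standard martingale facts, with $\mathcal F_t$ denoting the history before round $t$.

- **(F1)** If $X\ge0$ has drift at most $-Y\le0$ before a stopping time $\tau$, then $\mathbb E\sum_{t<\tau}Y_t\le X_0$ and $\Pr(\sup_{t\le\tau}X_t\ge x)\le X_0/x$.
- **(F2)** For non-increasing events $G_t$, almost surely $\Pr(G_t\mid\mathcal F_t)\to\mathbf 1_{\bigcap_tG_t}$.
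- **(F3)** A sum of adapted $[0,1]$-valued variables and the sum of their conditional means are almost surely finite together. When they diverge, their ratio tends to 1.

Let $s$ be the mode. The *depth* of unit $i$ is $d_i=|\theta_i|$. We write $\star$ for a unit of smallest depth, $d_{(2)}$ for the second smallest depth, and $d_{\max}$ for the largest. Unit $i$ *deviates* if $x_i\ne s_i$. The indicator $B_i$ of this event has mean $m_i=\sigma(-d_i)\in[e^{-d_i}/2,e^{-d_i}]$. The new depth is
$$|d_i+\xi_i|,\qquad\text{where }\ \xi_i=\eta R(m_i-B_i).$$

Let $g_i=u(s)-u(s\oplus e_i)$. Unit $i$ is *content*, *indifferent* or *discontent* if $g_i$ is positive, zero or negative, respectively. Put $\rho=\sum_{i\ne k}m_im_k$.

By Assumption 2.1, **an action that is at least as good as a non-silent action is not silent**. Fix $r_0>0$ such that, for every action $x$ and each sign, $\Pr(\pm R>0\mid x)>0$ implies $\Pr(\pm R\ge r_0\mid x)\ge r_0$.

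The $B_i$ are independent and $|R|\le1$. So for $i\ne k$,
$$|\xi_i|\le\eta,\quad \mathbb E|\xi_i|\le2\eta m_i,\quad \mathbb E\xi_i^2\le\eta^2m_i(1-m_i),\quad \mathbb E|\xi_i\xi_k|\le4\eta^2m_im_k.\tag{1}$$
In particular, for $0<\gamma\le1$,
$$\mathbb E|\Delta e^{\gamma d_i}|\le Ce^{\gamma d_i}m_i\le C.\tag{2}$$

We have $\mathbb E\xi_i=\eta m_i(1-m_i)\big(\mathbb E[R\mid B_i=0]-\mathbb E[R\mid B_i=1]\big)$. The last difference equals $g_i$ if no other unit deviates. Therefore
$$\big|\mathbb E\xi_i-\eta m_i(1-m_i)g_i\big|\le4\eta m_i\sum_{k\ne i}m_k\le4\eta\rho.\tag{3}$$

Unit $i$ deviates alone with probability at least $2^{-n}m_i$. In that case $|\xi_i|$ and $|\xi_i-\xi_k|$ are at least $\eta|R|/2$. So if $s\oplus e_i$ is not silent,
$$\mathbb E\xi_i^2\ge cm_i,\qquad\mathbb E(\xi_i-\xi_k)^2\ge cm_i\quad(k\ne i).\tag{4}$$

Let $g_{\min}$ be the smallest positive difference of $u$ between neighbours, or 1 if there is none. Fix $\alpha=\min(1,g_{\min}e^{-\eta}/\eta)$. The inequality $e^{-z}\le1-z+e^{|z|}z^2/2$, with (1) and (3), gives
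$$\mathbb Ee^{-\alpha\xi_i}\le1-cm_i+C\rho\qquad\text{for content }i.\tag{5}$$

## B Keeping two units from being undecided together

The *margin* $h$ is the minimum of $d_{(2)}$ and the depths of all content units. Given a constant $M>0$, unit $k$ is *near* if $d_k<d_\star+M$. If $k$ is near and $l\ne k$, then $d_{(2)}\le\max(d_k,d_l)\le d_l+M$. That is,
$$d_l\ge d_{(2)}-M.\tag{6}$$

Given also $L>\eta$, let $\Omega$ be the set of states with a non-silent mode, margin $h\ge L$, and no near discontent unit. Let $\tau$ be the first time the process is outside $\Omega$.

A unit can change the mode only if its depth is at most $\eta$. In $\Omega$, such a unit must be $\star$, and it is neither content nor discontent. So **a step from $\Omega$ either keeps the mode or flips one indifferent unit**. Up to and including time $\tau$, the mode stays in one plateau.

**Lemma B.1.** *There are constants $M$, $L$ and $K\ge1$ such that, from any state of margin $h_0$ and for every $\Lambda$,*
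$$\mathbb E\sum_{t<\tau}\rho_t\le Ce^{-ch_0},\qquad\Pr(h_t<\Lambda\text{ for some }t\le\tau)\le Ce^{\Lambda-ch_0}.\tag{7}$$
*Almost surely on $\{\tau=\infty\}$, we have $h_t\to\infty$, and $d_{\max}\le Kd_{(2)}$ at all large times.*

*Proof.* Put $\varepsilon=e^{-M/2}+e^{M-L}$. We can make $\varepsilon$ as small as we like by choosing $M$ and then $L$ large. The constants below do not depend on $M$ or $L$ once $\varepsilon$ is small. All drifts are computed at a state in $\Omega$.

*Step 1: single units.* Let $\gamma=\alpha/4$, $y_k=e^{\gamma d_k}$ and $q_k=y_km_k$. Then
$$q_l\le2e^{-(1-\gamma)(d_l-d_k)}q_k\qquad\text{for all }k,l.\tag{8}$$
If $k$ is not near, then $q_k\le2\varepsilon q_\star$. If $k$ is near, then $g_k\ge0$, and (3) and (6) give
$$\mathbb E\xi_k\ge(\eta g_k/2-C\varepsilon)m_k.\tag{9}$$
Using (1) in the first case and (8) in the second, we get
$$y_k\mathbb E\xi_k\ge-C\varepsilon q_\star\qquad\text{for every }k.\tag{10}$$
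Also, $\Delta y_k\ge y_k(e^{\gamma\xi_k}-1)\ge y_k(\gamma\xi_k+c\xi_k^2)$. Apply (9) if $\star$ is content, and (9) with (4) if it is indifferent. This yields
$$\mathbb E\Delta y_\star\ge cq_\star,\qquad\mathbb E\Delta y_k\ge-C\varepsilon q_\star\quad\text{for every }k.\tag{11}$$

*Step 2: a pair of units.* For $i\ne j$, define the symmetric functions
$$\Phi=\log(y_i+y_j),\qquad\Psi=\frac{\sum_{l=1}^n\min(y_l,y_i,y_j)}{\max(y_i,y_j)}\in(0,n].$$
Label the pair so that $d_i\le d_j$ at the current state. Put $a=q_i/y_j$ and $b=q_\star/y_j$. By (8), $m_j\le2a$ and $a\le2b$.

Let $w_k=y_k/(y_i+y_j)$. The second derivative of $z\mapsto\log(w_ie^z+w_j)$ is at least $w_iw_je^{-|z|}$. Hence
$$\Delta\Phi\ge\log(w_ie^{\gamma\xi_i}+w_je^{\gamma\xi_j})\ge\gamma(w_i\xi_i+w_j\xi_j)+cw_iw_j(\xi_i-\xi_j)^2.$$
By (10), each linear term has mean at least $-C\varepsilon b$. Note that $w_i\ge w_iw_j\ge y_i/(4y_j)$. There are three cases.

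- If $i$ is near and content, its linear term has mean at least $ca$, by (9).
- If $i$ is near and indifferent, the quadratic term has mean at least $ca$, by (4).
- If $i$ is not near, then $a\le2\varepsilon b$.

In all three,
$$\mathbb E\Delta\Phi\ge ca-C\varepsilon b.\tag{12}$$

Next, write $\Psi=Y/Z$ for the fraction above, and $\Psi'$ for its new value. Then $\Delta\Psi=(\Delta Y-\Psi'\Delta Z)/y_j$. By (2) and (8), $\mathbb E|\Delta Z|\le Cq_i$.

Call $l$ *low* if $d_l<d_i-2\eta$. For low $l$, the summand in $Y$ equals $y_l$ both before and after the step. For any other $l$, it changes by at most $|\Delta y_l|+|\Delta y_i|+|\Delta y_j|$, which has mean at most $Cq_i$. If $\star$ is low, the low summands have total drift at least $cq_\star$, by (11). Otherwise no unit is low, and $q_\star\le Cq_i$. Either way,
$$\mathbb E\Delta\Psi\ge cb-Ca.\tag{13}$$

Finally, only units of depth at least $d_{\max}-2\eta$ can affect $d_{\max}$. So $\mathbb E|\Delta d_{\max}|\le Cm_j\le Ca$.

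Let $H$ be either $\Phi+\beta\Psi$ or $\Phi+\beta\Psi-\beta d_{\max}$. Choose $\beta>0$ so small that the term $ca$ in (12) absorbs all terms $-C\beta a$. Then take $\varepsilon$ small relative to $\beta$. By (12) and (13), $\mathbb E\Delta H\ge cb$. Also $|\Delta H|\le C$, and $\mathbb E|\Delta H|\le Cb$ by (2) and (8). Thus, for a small constant $\kappa\in(0,1]$,
$$\mathbb Ee^{-\kappa\Delta H}\le1-\kappa cb+C\kappa^2b\le1-cb.\tag{14}$$

*Step 3: the Lyapunov function.* Let $U$ be the sum of $e^{-\kappa(\Phi+\beta\Psi)}$ over all pairs. It is within constant factors of $e^{-\kappa\gamma d_{(2)}}$. Every summand has nonpositive drift by (14). The two shallowest units have $b\ge m_\star e^{-\gamma d_{(2)}}$, so
$$\mathbb E\Delta U\le-cm_\star e^{-2\gamma d_{(2)}}.$$

Let $W=\sum_{k\text{ content}}e^{-\alpha d_k}$. The set of content units can change only when $\star$ flips the mode. This requires $m_\star\ge e^{-\eta}/2$, and $\star$ remains indifferent afterwards. New summands therefore contribute at most $Cm_\star e^{-\alpha d_{(2)}}$. Since $\rho\le n^2m_\star e^{-d_{(2)}}$, (5) gives
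$$\mathbb E\Delta W\le-c\sum_{k\text{ content}}m_ke^{-\alpha d_k}+Cm_\star e^{-\alpha d_{(2)}}.$$
As $\alpha=4\gamma$ and $d_{(2)}\ge L$, the drift of $U$ absorbs the last term when $L$ is large. Hence $V=U+W$ satisfies
$$\mathbb E\Delta V\le-c(\rho+e^{-2h})\ \text{ on }\Omega,\qquad ce^{-h}\le V\le Ce^{-\kappa\gamma h}\ \text{ everywhere}.$$
Now (F1) gives (7). It also gives $\sum_{t<\tau}e^{-2h_t}<\infty$ almost surely, so $h_t\to\infty$ on $\{\tau=\infty\}$.

For the last claim, apply (14) and (F1) with the second choice of $H$. They show that $\beta d_{\max}-\gamma d_{(2)}$ is almost surely bounded above before $\tau$. Since $d_{(2)}\to\infty$, we can take $K=1+\gamma/\beta$. ∎

We fix these values of $M$, $L$ and $K$ from now on.

## C Steering the process

**Lemma C.1 (Moving one unit).** *There is a constant $A$ with the following property. Suppose that $s$ is not silent, $\ell\ge1+\eta$, and all units other than $k$ have depth at least $\ell+A$. If $k$ is not discontent, let $x=s$. If $k$ is discontent, assume $d_k\le\ell$ and let $x=s\oplus e_k$. Then, with probability at least $c$, the process reaches a state with mode $x$ and all depths at least $\ell$, in which $d_{\max}$ has grown by at most 1.*

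*Proof.* Let $z$ be the logit of $k$, signed so that positive values favour $x_k$. If $z\ge\ell$, there is nothing to prove. Otherwise, first consider an auxiliary process in which the other units always play $s$. Put $g=u(x)-u(x\oplus e_k)\ge0$ and $v=\sigma(z)\sigma(-z)\ge e^{-|z|}/4$. Then $\mathbb E\Delta z=\eta vg$, $\mathbb E(\Delta z)^2\le\eta^2v$ and $|\Delta z|\le\eta$.

Suppose $g>0$. As in (5), $\mathbb Ee^{-\alpha\Delta z}\le1-cv$, and also $\mathbb Ee^{\alpha\Delta z}\ge1+cv$. Stop when $z$ leaves $(-\ell-\alpha^{-1}\log2,\ \ell)$. Since $z_0\ge-\ell$, (F1) shows that it leaves downwards with probability at most $1/2$. Until then, $\sinh(\alpha z)$ has drift at least $cv\cosh(\alpha z)\ge ce^{-(1-\alpha)\ell}$, and absolute value at most $Ce^{\alpha\ell}$. So the expected exit time is at most $Ce^\ell$.

Suppose $g=0$. Then $z$ is a martingale with $z_0\ge0$. Neither available action is silent, so $\mathbb E(\Delta z)^2\ge cv$, and $\cosh z$ has drift at least $c$. Hence $z$ leaves $(-\ell,\ell)$ in expected time at most $Ce^\ell$. By optional stopping, it leaves upwards with probability at least $\ell/(2\ell+\eta)\ge1/3$.

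In both cases, the auxiliary process reaches $z\ge\ell$ within $T=\lceil Ce^\ell\rceil$ rounds with probability at least $1/4$. This constant $C$ does not depend on $A$. Choose $A\ge1+\eta$ so large that $T\eta e^{-(\ell+A-1)}\le1$.

In the real process, as long as no other unit deviates, their depths change by at most 1 over $T$ rounds. In each such round, none of them deviates with conditional probability at least $(1-e^{-\ell})^n$, independently of the choice of $k$. So the real process succeeds with probability at least $\frac14(1-e^{-\ell})^{nT}\ge c$. ∎

**Lemma C.2 (Improving the mode).** *There is a constant $C_0$ with the following property. Suppose that $s$ is not silent, some near unit $k$ is discontent, and $d_{(2)}\ge C_0$. Then, with probability at least $c$, the process reaches a state whose mode has a larger mean reward, and whose depths all are at least the initial value of $d_{(2)}-C_0$.*

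*Proof.* It suffices to reach, with probability at least $c$ and without changing the mode, a state where Lemma C.1 applies to a discontent unit with $\ell\ge d_{(2)}-M-2A-1$.

If all other units have depth at least $d_k+A$, take $\ell=\min_{l\ne k}d_l-A$ and use (6). Otherwise, (6) gives $D:=d_\star\ge d_{(2)}-M-A$. Let $E$ be the set of units of depth at most $D+M+A+2$. Fix an integer $N$ with $N\eta r_0/2\ge M+2A+4$. We prescribe a list of rounds in which a single unit deviates.

- *Case 1: some discontent $k'\in E$ has $\Pr(R>0\mid s\oplus e_{k'})>0$.* Prescribe $N$ deviations of $k'$ with $R\ge r_0$. Each lowers its depth by between $\eta r_0/2$ and $\eta$.
- *Case 2: there is no such unit.* Then $u(s)<u(s\oplus e_k)\le0$, so no action is silent. Every $l\in E$ has $\Pr(R<0\mid s\oplus e_l)>0$, as otherwise $l$ would fall under Case 1. For each $l\in E\setminus\{k\}$, prescribe $N$ deviations with $R\le-r_0$. Each raises its depth by between $\eta r_0/2$ and $\eta$.

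The list has length $N'\le nN$. Let $T=\lfloor e^{D-\eta N-1}/\eta\rfloor$. Consider the event that, during the next $T$ rounds, the list occurs in order and $s$ is played in all other rounds.

On this event, induction over the rounds shows that all depths stay at least $D-\eta N-1>0$, and that the rounds in which a unit does not deviate change its depth by at most 1 in total. The depths of units in $E$ stay below $D+C$. Summing over the times at which the list occurs, the event has probability at least
$$\binom T{N'}(ce^{-D})^{N'}(1-Ce^{-D})^{nT}\ge c,$$
provided $C_0$, and hence $D$, is large.

At the end of these rounds, Lemma C.1 applies to $k'$ with $\ell=D-A-1$ in Case 1. It applies to $k$ with $\ell=D+M+1$ in Case 2. ∎

**Lemma C.3 (Becoming nearly deterministic).** *For every $\Lambda>0$ there is $c_\Lambda>0$ such that, from any state, the process reaches a state with a non-silent mode and all depths at least $\Lambda$ with probability at least $c_\Lambda$.*

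*Proof.* If logits $z_i$ are signed towards an action $x$, then playing $x$ changes $z_i$ by $\eta R\sigma(-z_i)$.

*Nonnegative rewards.* Put $p_0=2^{-n}e^{-\eta n}$. We first show that, almost surely, some non-silent action has probability above $p_0$ at some time. The quantity $\theta\cdot(x-\mu)$ equals $\log p_\mu(x)$ plus the entropy of $p_\mu$. So it is at most $-\eta n$ when $p_\mu(x)\le p_0$.

If no non-silent action ever has probability above $p_0$, then $\Delta\|\theta\|^2\le-\eta^2nR$ in every round. Thus $\theta_t$ is bounded and $\sum_tR_t<\infty$. But boundedness keeps $J(\mu_t)$ away from zero, so this event has probability zero by (F3).

Now suppose that $x$ is not silent and $p_\mu(x)>p_0$, so that every $z_i\ge\log p_0$. Playing $x$ with $R\ge r_0$ has probability at least $p_0r_0$. It increases every $z_i$, and does so by at least $\eta r_0\sigma(-\Lambda)$ when $z_i<\Lambda$. A bounded number of repetitions suffices.

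*No silent action.* Set $\Lambda_0=\Lambda$, and for $k=0,\dots,n$ define
$$N_k=\left\lceil\frac{\Lambda_k+\Lambda}{\eta r_0\sigma(-\Lambda_k)}\right\rceil,\qquad\Lambda_{k+1}=\Lambda_k+\eta N_k.$$
One of the $n+1$ intervals $(\Lambda_k,\Lambda_{k+1}]$ contains no depth. For this $k$, play the initial mode $N_k$ times, with all rewards at least $r_0$ or all at most $-r_0$. At least one of these signs is available, and each round then has probability at least $r_0\sigma(-\eta N_k)^n$.

With positive rewards, every $z_i$ ends at least $\Lambda$. With negative rewards, those starting at most $\Lambda_k$ end at most $-\Lambda$, and the others end at least $\Lambda_k\ge\Lambda$. ∎

## D Recurrence on a plateau

**Lemma D.1.** *Start in $\Omega$, with the mode in a plateau $S$. Almost surely on $\{\tau=\infty\}$, $S$ is a peak, every action in $S$ is a limit point of $\mu_t$, and the mode crosses every edge of $S$ infinitely often.*

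*Proof.* Fix $x\in S$ and a unit $j$ that is not content at $x$. Let $G_t$ be the event that $\tau<\infty$ or the mode moves from $x$ to $x\oplus e_j$ after time $t$.

*Claim.* If $t<\tau$, the mode is $x$, $d_{\max}\le Kd_{(2)}$, and $d_{(2)}$ is large enough, then $\Pr(G_t\mid\mathcal F_t)\ge c$.

Put $\ell=d_{(2)}-A$ and $D=2K\ell$. Apply Lemma C.1 to $\star$, which is not discontent. With probability at least $c$, we reach a state with mode $x$ and all depths in $[\ell,D]$. If $\tau$ has occurred by then, $G_t$ holds. Otherwise, restart the clock at this state.

Let $z_l$ be the logits signed towards $x$, and let $I$ be the set of units other than $j$ that are indifferent at $x$. Let $\tau'$ be the first time that one of the following holds: the process is outside $\Omega$, the mode differs from $x$, $z_j\ge2D$, or $z_l\ge3D$ for some $l\in I$. Before $\tau'$ we have $\Delta z_l=\xi_l$, and (7) gives $\mathbb E\sum_{t<\tau'}\rho_t\le Ce^{-c\ell}$.

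Since $g_j\le0$, the action $x\oplus e_j$ is not silent. By (3) and (4), $(2D-z_j)^2$ has drift at least $ce^{-2D}-CD\rho$ before $\tau'$. Hence $\mathbb E\tau'\le CD^2e^{2D}$. By (2) with $\gamma=1$ and Markov's inequality,
$$\Pr(z_l\ge3D\text{ at time }\tau'\text{ for some }l\in I)\le C(e^D+\mathbb E\tau')e^{-3D}=o(1)\tag{15}$$
as $\ell\to\infty$.

Now consider the multilinear polynomial
$$f=(2D-z_j)\prod_{l\in I}z_l.$$
Expand $\Delta f$ in the increments. By (3), $\mathbb E\xi_j\le C\rho$, and $|\mathbb E\xi_l|\le C\rho$ for $l\in I$. By (1), any product of two or more distinct increments has absolute mean at most $C\rho$. So $f$ has drift at least $-CD^{|I|}\rho$ before $\tau'$. It is bounded in absolute value by $CD^{|I|+1}$ up to time $\tau'$, so optional stopping gives
$$\mathbb Ef_{\tau'}\ge D\ell^{|I|}-o(1)\ge cD^{|I|+1}.$$

Suppose that neither $G_t$ nor the event in (15) occurs. Then, at time $\tau'$, either $z_j$ has just reached $2D$ or a unit in $I$ has just flipped the mode. One factor of $f$ then has absolute value at most $\eta$, so $|f_{\tau'}|\le CD^{|I|}$. Comparing these bounds shows that $G_t$ has conditional probability at least $c-o(1)$. This proves the claim.

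Suppose that $\tau=\infty$ and the mode equals $x$ infinitely often. By Lemma B.1, the claim applies at infinitely many times. By (F2), the mode then almost surely moves from $x$ to $x\oplus e_j$ infinitely often. The mode never leaves $S$, so $j$ is indifferent.

Thus the nonempty set of modes that occur infinitely often is closed under the edges of $S$, and none of them has a discontent unit. This set is all of $S$, which is therefore a peak, and every edge is crossed infinitely often.

Finally, fix $x\in S$ and an integer $\ell\ge1+\eta$. Let $G'_t$ be the event that $\tau<\infty$ or, at some time $t'\ge t$, the mode is $x$ and all depths are at least $\ell$. On $\{\tau=\infty\}$, Lemma C.1 gives $\Pr(G'_t\mid\mathcal F_t)\ge c$ infinitely often. By (F2), applied for every $\ell$, $x$ is a limit point of $\mu_t$. ∎

## E Proof of Theorem 4.4

**The process eventually stays in $\Omega$.** Let $G$ be the event that $\theta_t\in\Omega$ for all large $t$. We claim that each non-silent action $x$ has constants $\Lambda_x,c_x>0$ such that $\Pr(G)\ge c_x$ from every state with mode $x$ and all depths at least $\Lambda_x$.

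We use downward induction on $u(x)$. Choose $\Lambda\ge L$ to be at least $\Lambda_y$ for every better action $y$. By (7), we can choose $\Lambda_x$ so that, with probability at least $1/2$, we have $h_t\ge\Lambda+C_0$ for all $t\le\tau$. On this event there are two possibilities.

- If $\tau=\infty$, then $G$ holds.
- If $\tau<\infty$, the mode at time $\tau$ is still in the plateau of $x$, and the margin is at least $L$. So there is a near discontent unit. With probability at least $c$, Lemma C.2 leads to a better mode with all depths at least $\Lambda$. The induction hypothesis applies there.

The second possibility cannot occur when $x$ is optimal, which starts the induction. This proves the claim.

By Lemma C.3 and the strong Markov property, $\Pr(G)\ge c$ from every state. Since $G$ is invariant under time shifts, $\Pr(G\mid\mathcal F_t)\ge c$ for all $t$. By (F2), $G$ holds almost surely. As there are countably many starting times, it suffices to prove statements 1–3 on $\{\tau=\infty\}$ for a process started in $\Omega$.

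**Statements 1 and 2.** By Lemma D.1, we may assume that the plateau $S$ of the mode is a peak, and statement 2 holds. Every unit other than $\star$ has $m_i\le e^{-h}$. Unit $\star$ either satisfies the same bound or is indifferent, in which case it moves along an edge of $S$. So $\mu_t$ is within $e^{-h_t}$ of the skeleton in the maximum norm, and $h_t\to\infty$ by Lemma B.1.

**Statement 3.** There is no discontent unit on a peak. Separating single from multiple deviations gives
$$|J(\mu)-u(S)|\le2\sum_{k\text{ content}}m_k+\rho.$$
By (3), $\sum_kd_k$ has drift at least $c\sum_{k\text{ content}}m_k-C\rho$ before $\tau$. By (2) and Jensen's inequality, each depth at time $T\wedge\tau$ has mean $O(\log T)$. Together with (7), this shows that
$$Q_T=\sum_{t<T\wedge\tau}|J(\mu_t)-u(S)|\qquad\text{satisfies}\qquad\mathbb EQ_T=O(\log T).$$
For $T_k=\lceil\exp(2^k)\rceil$, the series $\sum_{k\ge1}Q_{T_k}/(2^kk^2)$ therefore has finite mean. So $Q_{T_k}=O(2^kk^2)$ almost surely. Statement 3 follows because $Q_T$ is non-decreasing.

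**The converse.** By Assumption 2.1, no action in a peak is silent. Start with the mode in a peak $S$ and all depths at least $\Lambda\ge L$. The process can leave $\Omega$ only through $h<L$. By (7), it selects $S$ with probability at least $1-Ce^{-c\Lambda}$, which tends to 1 as $\Lambda\to\infty$.

If rewards are nonnegative, fix $x\in S$. From any $\theta_0$, finitely many plays of $x$ with $R\ge r_0$ lead to such a state, and these plays have positive probability. ∎
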